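# How Much Can Training Rewards Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li exhibit a sequential task whose training rewards determine a large transition table except for two bits, one of which reverses every held-out answer. Pretraining supplies those bits. We ask whether a richer mechanism or a different split can hide much more.

Consider any reversible mechanism that mixes, an unknown task binding, and any training law on length-$L$ prompts that has density at most $C$ and is uniform on the initial state and on the last few steps. We show that rewards leave fewer than $2C$ transitions to be learned, however many states there are. Under one-step mixing, $C$ chosen transitions suffice and can be necessary. The two bits are the case $C=2$.

Independence from the state count survives sampling and noise. When a random control gives a uniform state, exact recovery with confidence $1-\delta$ takes polynomially many rewards and, in the worst case, $\Theta(C(L+C)\log(C/\delta))$ random source transitions. This falls to $\Theta(CL\log(C/\delta))$ when the binding is given. For irreversible mechanisms with a given binding, a number of complete trajectories independent of the state count still suffices, whereas no such number of isolated transitions does.

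## 1 Introduction

A model trained with terminal rewards is told whether its answer is right, but never sees the steps that produce the answer. What must it already know? Pretraining may make an answer easier to find, or it may contribute information that no amount of reward could provide. We measure the second contribution.

Yang and Li (2026) show that it can be decisive. In their sequential family, an unknown table controls one private bit, and a parity of operation tags separates training prompts from test prompts. Four tables fit every training reward, and they disagree on held-out answers. A few *source* observations of individual transitions select the right one.

Their table has quadratically many unknown bits, yet only two are hidden. The proof uses linear equations, a publicly known part of the state, and the particular tag. Is the small number an accident of that construction? We show that it is not.

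**The split bounds what is hidden.** We allow arbitrary permutation tables that mix, with no public coordinate or group law, and training sets with no algebraic description. The number of hidden transitions is controlled by the density of the training law alone.

**Finite samples suffice.** After finitely many rewards, each surviving table may be wrong on its own small set of training prompts. We show that the survivors still have bounded dimension, and we determine how many noisy source transitions separate them.

**Contributions.**

- A bound on reward ambiguity that is independent of the table size, with the exact constant under one-step mixing (Section 4).
- Exact recovery from finitely many one-bit rewards and noisy source transitions, with matching source lower bounds (Section 5).
- An extension to irreversible mechanisms, where trajectories are provably more informative than isolated transitions (Section 6).

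## 2 Related Work

Earlier work bears on two questions: what terminal feedback identifies, and how local observations propagate.

### 2.1 Information supplied by terminal feedback

**Reward equivalence.** Yang and Li (2026, Theorem 4.1 and Appendix C) are the closest predecessors. Besides the two-bit characterization, they give a low-source learner for their family when $L\ge2^{16}\ln(2m)$, where $m$ counts public states. We keep their division into mechanism, binding, source and reward. We remove the restrictions to one family, one split and long horizons.

**Outcome and intermediate supervision.** Jia, Rakhlin and Xie (2025) compare outcome and process supervision for additive rewards along observed trajectories. Kong et al. (2026) give conditions for identifying modules from a distribution of traces. Rajaraman et al. (2026) reduce the horizon dependence of intermediate-state queries for semiautomata, with bounds that scale with the dimension of the model class. Our source bounds do not depend on that dimension, and they cover prompts outside the training support. Giapitzakis et al. (2025) prove statistical-query hardness for semiautomata, an obstacle separate from identifiability.

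### 2.2 Propagating local observations

**State merging.** Our first predictor adapts the merging of reversible automata (Angluin, 1982) and graph folding (Stallings, 1983). Chang et al. (2025) also connect input fragments through shared contexts. The abstention protocol is that of Li, Littman and Walsh (2008). Extending a homomorphism from a large set is a related problem in list decoding (Dinur et al., 2008; Wuu, 2018), and our checksum result uses the standard doubling of subgroup size.

**Chains.** The chains in our proofs are the sequences behind eluder dimension (Russo and Van Roy, 2013; Li et al., 2022) and the chain length of a code (Brakensiek and Guruswami, 2024). Shortening them by random sampling is in the spirit of Karger's (1993) contraction argument. The new step is to bound their length by the density of a training law.

## 3 Framework and Preliminaries

**Worlds and rewards.** There are $q\ge2$ states $\mathcal S$ and $k\ge2$ controls $\mathcal U$. A *mechanism* assigns a map $\phi_u:\mathcal S\to\mathcal S$ to each control. It is *reversible* if every $\phi_u$ is a permutation. For a word $v$, the map $\phi_v$ applies its controls from left to right.

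A *world* $\omega=(\phi,\eta)$ adds a *binding* $\eta$, which may be any permutation. A prompt $(S_0,U_1,\dots,U_L)$ is executed as
$$Y_0=\eta(S_0),\qquad Y_t=\phi_{U_t}(Y_{t-1}),$$
and its *target* is $Y_L$. A *prefix* of a prompt includes $S_0$.

A reward query draws a fresh prompt from a training law $P$ and reports whether one guess equals the target. Two worlds are *reward-equivalent* if their targets agree on the support $T$ of $P$. The true world is $\omega^*$.

**Mixing.** A mechanism is *$\tau$-mixing* if a uniform word of length $\tau$ sends any state to any given state with probability at least $1/(2q)$. It is *uniformizing* if one uniform control sends every state to the uniform law. In that case we take $\tau=1$.

**Balanced training laws.** Let $\nu$ be the uniform law on prompts, and let $L\ge\tau+1$. We call $P$ *$C$-balanced* if:

- **(B1)** $P\le C\nu$.
- **(B2)** In the true world, $(Y_{L-\tau-1},U_{L-\tau},\dots,U_L)$ is uniform.
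- **(B3)** $S_0$ is uniform.

For a reversible mechanism, (B2) says equivalently that $Y_L$ and the last $\tau+1$ controls are jointly uniform. It holds in every reversible world when $S_0$ is uniform and independent of a word whose last $\tau+1$ controls are uniform. A fraction $1-1/C$ of all prompts may be held out.

**Source observations.** A *source transition* is an independent triple $(S,U,S')$ with $(S,U)$ uniform. With probability $a\ge255/256$, independently of $(S,U)$, it is *clean*, meaning $S'=\phi_U(S)$. Otherwise $S'$ is a uniform *reset*. This law does not involve the binding.

**The private-bit family.** The family of Yang and Li has states and controls in $\mathbb F_2\times Z$, where $Z$ is a binary vector space of size $m$. Indexing the table by public edges gives
$$\phi_{(b,u)}(\sigma,z)=\bigl(\sigma+b+\theta(z,z+u),\ z+u\bigr).$$
These mechanisms are reversible and uniformizing. Their binding is one control, and their horizon is $H=L+1$. Their even-tag split is $2$-balanced for $L\ge3$.

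## 4 What training rewards can leave open

We first grant the learner every training target.

**Theorem 4.1 (Bounded ambiguity; informal version of Theorem B.1).** *For a reversible mixing mechanism and a $C$-balanced law, a predictor can answer any sequence of transition queries without error while asking for fewer than $2C$ of the answers. If $\tau=1$, at most $C$ chosen transitions determine the world. For every power of two $C$, this number can be necessary.*

**An example with $C$ hidden bits.** In the private-bit family, let $z\mapsto\bar z$ be a linear map onto $\mathbb F_2^d$, and put $C=2^d$. Train uniformly on prompts with $\sum_t\bar u_t=0$. This law is $C$-balanced for $L\ge3$. For any bit $\kappa$ and Boolean function $f$, take
$$\theta(z,z')=\kappa+f(\bar z)+f(\bar z'),\qquad \eta=\phi_{((L+1)\kappa,\,0)}.\tag{1}$$
The binding cancels the $L$ copies of $\kappa$. The $f$ terms telescope to zero because $\bar z_L=\bar z_0$. Hence all these worlds are reward-equivalent, and their tables form a space of dimension $C$.

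**Why the table size does not matter.** Fix one state $r$. Every short suffix follows at least a $1/C$ fraction of the prefixes that reach $r$. Shared prefixes therefore link the suffixes of a given length into at most $C$ groups. By mixing, every transition in the table is the last step of a suffix leaving $r$. Any transition that the learner cannot yet predict merges two of the groups at this one state.

**Checksums can hide much less.** In (1), the checksum can be read from the first and last states. If the split is a group checksum that mixes jointly with the state, only $1+\log_2C$ transitions are hidden (Proposition B.2). At $C=2$, both $C$ and $1+\log_2C$ equal two.

## 5 Exact recovery with finite budgets

The learner now sees only random prompts and one-bit replies. It discards the worlds that contradict a reply, then returns a survivor that fits the most source transitions. Let $\Lambda\le q$ bound the number of candidate targets for one prompt.

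**Theorem 5.1 (The source cost of exact recovery; informal version of Theorems C.1 and C.8).** *For reversible $\tau$-mixing worlds and a $C$-balanced law, the learner recovers the mechanism and binding with probability $1-\delta$ from $O(C^2\tau^2\Lambda kq\log(kq/\delta))$ rewards and the following number of source transitions.*

| Mechanism | Binding | Source transitions | Optimal order? |
|---|---|---|---|
| Uniformizing | Unknown | $O(C(L+C)\log(C/\delta))$ | Yes |
| $\tau$-mixing | Given | $O(CL\log(C/\delta))$ | Yes, already at $\tau=1$ |
| $\tau$-mixing | Unknown | $O(C^2L\log(C/\delta))$ | Not determined |

**Reading the theorem.** The table size $kq$ appears only in the reward budget. Recovery is exact, so every held-out prompt of every length is answered correctly. For fixed $C$ and $\delta$, the source budget equals the length of a constant number of trajectories. The lower bounds allow unlimited rewards. For uniformizing mechanisms, they show that an unknown binding changes the order of the source cost exactly when $L\ll C$.

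**From approximate agreement to bounded dimension.** The survivors need not share a large set of correctly answered prompts, so Theorem 4.1 does not apply to them. Any short list of survivors does share such a set. We use this to exclude long chains of worlds. The chain bound then counts the worlds that rewards must eliminate, and it limits the steps needed to eliminate the rest with source data.

**The original family at short horizons.** For every $H\ge5$, the task of Yang and Li is solved in polynomial time with $O(m^2\log(m/\delta))$ rewards and $O(\log(1/\delta))$ source records (Corollary C.7). In the long-horizon range that their theorem covers, their query bound is better by a logarithm.

## 6 Mechanisms that forget

An irreversible step cannot be inferred backward from its outcome. A known prefix still allows forward inference, since the target then reveals the final step.

**Theorem 6.1 (Trajectories and transitions; informal version of Theorems D.1 and D.2).** *Let the mechanism be uniformizing with $k=q$, possibly irreversible, and let the binding be the identity. Under (B1) and (B2), the training targets and $O(C^2L\log(CL/\delta))$ clean random trajectories determine the table. In contrast, $\Omega(\log\log q)$ isolated transitions can be necessary at fixed $C$ and $L$.*

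Without reversibility, it therefore matters that source observations are consecutive.

## 7 Discussion

**What makes a large ambiguity possible.** Density alone is not enough. In the private-bit family, forbidding $\lfloor m/(2L)\rfloor$ nonzero public controls keeps at least half the prompts and hides $m\lfloor m/(2L)\rfloor$ bits. This split violates (B2). Mixing is also needed. If tag-zero controls do nothing and tag-one controls apply a common involution, even-tag prompts reveal nothing about that involution.

**Information and computation.** Our general reward learner searches a class exhaustively, and we make no claim about gradient training. Within our assumptions, a need for source data that grows with a reversible table must come from limits on computation or on the reward budget.

**Scope.** The mechanisms are deterministic, and the verifier checks the whole terminal state. A narrow training law can have $C$ exponential in $L$, in which case the bounds say little.

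## 8 Conclusion

Rewards can leave every held-out answer undetermined while hiding only a few transitions. For reversible mixing mechanisms and balanced splits, their number is set by the split, and a source sample whose size does not depend on the mechanism supplies them.

# Appendix

## A Reading map

| Question | Complete statement and proof |
|---|---|
| Ambiguity after unlimited rewards | Theorem B.1, Proposition B.2 |
| Recovery with finite budgets | Theorem C.1, Lemmas C.2–C.6 |
| Source lower bounds | Theorem C.8 |
| Irreversible mechanisms | Theorems D.1 and D.2 |

## B Ambiguity after unlimited rewards

**Theorem B.1 (Bounded ambiguity).** *Let $\omega^*=(\phi,\eta)$ be reversible and $\tau$-mixing, let $P$ be $C$-balanced, and suppose all training targets are known.*

1. *There is a predictor that, on each query $(s,u)$, either outputs $\phi_u(s)$ or abstains and is told it. On any sequence it abstains at most $2\lfloor C\rfloor-1$ times.*
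2. *If $\tau=1$, some set of at most $C$ transitions distinguishes $\omega^*$ from every other reward-equivalent reversible world.*
3. *For $L\ge3$ and every power of two $C\le m$, part 2 is tight in the private-bit family.*

*Proof.* **Part 1.** Form a graph on the nodes $(y,v)$ with $y\in\mathcal S$ and $|v|\in\{\tau,\tau+1\}$. The *origin* of a node is $\phi_v^{-1}(y)$, which the predictor need not know. There are two kinds of edge.

- If training prompts $pv$ and $pv'$ have the same prefix $p$ and targets $y$ and $y'$, join $(y,v)$ to $(y',v')$.
- On being told that $\phi_u(s)=y$, join $(s,v)$ to $(y,vu)$ for every $v\in\mathcal U^\tau$.

Both kinds preserve the origin. On query $(s,u)$, output $y$ if $(s,v)$ is connected to $(y,vu)$ for some $v$. Equal origins imply $y=\phi_u(s)$. If there is no such connection, abstain.

Fix a state $r$ and $t\in\{\tau,\tau+1\}$. Exactly $k^{L-t}$ prefixes with $L-t$ controls reach $r$, one for each word. By (B2), reaching $r$ and then reading a given $v\in\mathcal U^t$ has probability $1/(qk^t)$. By (B1), each prompt has probability at most $C/(qk^L)$. Thus at least $k^{L-t}/C$ of these prefixes extend by $v$ to a training prompt.

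Nodes in different components use disjoint sets of prefixes. Hence the nodes with origin $r$ initially form at most $\lfloor C\rfloor$ components of each length. At an abstention on $(s,u)$, choose $v\in\mathcal U^\tau$ with $\phi_v(r)=s$. The new edge at $(s,v)$ merges two components with origin $r$. This can happen at most $2\lfloor C\rfloor-1$ times.

**Part 2.** Let $\mathcal E$ be the set of reward-equivalent reversible worlds, and write $\phi^\omega$ for the mechanism of $\omega$. Put
$$x(v)=\bigl((\phi_v^\omega)^{-1}\phi_v(r)\bigr)_{\omega\in\mathcal E},\qquad R_t=\{x(v):|v|=t\}.$$
If $p$ reaches $r$ and $pv\in T$, then $x(v)$ lists the states that $p$ reaches in the worlds of $\mathcal E$. The prefix count above gives $|R_2|\le C$.

Reveal $\phi_u(r)$ for one control $u$ representing each element of $R_1$. Restricted to the surviving worlds, every vector of $R_1$ is now constantly $r$. So the survivors agree with $\phi$ on all transitions out of $r$.

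Choose $u_0$ with $\phi_{u_0}(r)=r$. The vector $x(u_0u)$ is obtained from $x(u)$ by applying $(\phi^\omega_{u_0})^{-1}$ in each coordinate. This gives $|R_1|$ distinct elements of $R_2$, all of which restrict to the constant $r$. Therefore $R_1\cup R_2$ has at most $1+|R_2|-|R_1|$ distinct restrictions.

While some survivor has $\phi^\omega_u(s)\ne\phi_u(s)$, reveal that transition. For a control $v$ with $\phi_v(r)=s$, the restrictions of $x(v)$ and $x(vu)$ differ before this step and agree after it. So there are at most $|R_2|-|R_1|$ such steps, and at most $|R_2|\le C$ transitions are revealed in total.

All survivors now have mechanism $\phi$. By (B3), each initial state occurs in a training prompt, and inverting that prompt's word determines the binding there.

**Part 3.** The tables in (1) form a space of dimension $C$, since the only redundancy is adding a constant to $f$. Each transition imposes one linear equation. ∎

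**Proposition B.2 (Group checksums).** *Let $\ell$ map controls to a finite group $\mathbb G$, extend it multiplicatively to words, and let $T$ consist of all prompts whose word has checksum $1$. Let the mechanism be reversible. Suppose that $v\mapsto(\phi_v(r),\ell(v))$ maps $\mathcal U^\tau$ onto $\mathcal S\times\mathbb G$ for some $r$, and that $L\ge2\tau+1$. Then the predictor abstains at most $1+\log_2|\mathbb G|$ times.*

*Proof.* Prefixes with at least $\tau$ controls reach $r$ with every checksum. Hence the nodes with origin $r$, length $t$ and checksum $g$ form a connected class $[g]_t$.

Let $A$ be the set of $c\in\mathbb G$ such that $[g]_\tau$ is connected to $[gc]_{\tau+1}$ for every $g$. Following three connections shows that $A$ is closed under $(c_1,c_2,c_3)\mapsto c_1c_2^{-1}c_3$. So $A$ is empty or a coset of a subgroup.

A query $(s,u)$ with $\ell(u)\in A$ is answered. An abstention puts $\ell(u)$ in $A$, because words of every checksum lead from $r$ to $s$. Each abstention after the first therefore at least doubles $|A|$. ∎

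## C Recovery with finite budgets

**Theorem C.1 (Exact recovery).** *Let $\mathcal W$ be a class of reversible $\tau$-mixing worlds containing $\omega^*$, whose members assign at most $\Lambda$ distinct targets to each prompt. Let $P$ be $C$-balanced, let $0<\delta<1$, and put $D=\lfloor4C(\tau+1)\rfloor$. On each of $Q$ prompts, guess uniformly among the candidate targets. Among the worlds consistent with all replies, output one that fits the most of $n$ source transitions. The output is $\omega^*$ with probability at least $1-2\delta/3$ if*
$$Q\ge32(D+2)\Lambda kq\ln\frac{8kq^{D+2}}{\delta},\qquad n\ge30\,\Gamma\ln\frac{68C}{\delta}.$$
*Here $\Gamma=24C^2L$ is always allowed. One may take $\Gamma=8CL$ if all members share a binding, and $\Gamma=64C(L+C)$ if $\tau=1$ and the true mechanism is uniformizing.*

### C.1 Chains of nearly correct worlds

An *entry* is a pair $e=(u,y)$, and its value in $\omega$ is $\omega(e)=(\phi_u^\omega)^{-1}(y)$. Let $\mu$ be the uniform law on entries. A prompt *uses* the entries $(U_t,Y_t)$ of its true execution. Under $\nu$, each of them has law $\mu$.

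For a set $V$ of worlds, let $B(V)$ be the set of entries on which some member differs from $\omega^*$.

Put $\varepsilon=1/(16(D+2))$. An entry is *bad* for $\omega$ if, given that it is the last entry used, $\omega$ has the wrong target with $P$-probability above $\varepsilon$. A state is *bad* for $\omega$ if the same holds given that it is $S_0$. Let $\mathcal W_0$ consist of the members of $\mathcal W$ with no bad entry and no bad state.

Fix a list of at most $D+2$ worlds, and let $G$ be the event that all of them have the true target. Their *configuration* at time $t$ is the vector of their states after $t$ controls. For a state $y$ and word $v$, put
$$x(y,v)=\bigl((\phi_v^\omega)^{-1}y\bigr)_{\omega\text{ in the list}}.$$
For $1\le|v|\le\tau+1$, call the node $(y,v)$ *good* if $P(G\mid Y_L=y,\ \text{suffix }v)\ge1/2$.

**Lemma C.2 (Good nodes).**

1. *If $(y,v)$ is good, the configuration at time $L-|v|$ equals $x(y,v)$ with $\nu$-probability at least $1/(2Cq)$.*
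2. *If $(u,y)$ is bad for no listed world and $0\le t\le\tau$, then $(y,vu)$ is good for at least $7/8$ of the words $v\in\mathcal U^t$.*

*Proof.* The event $G\cap\{Y_L=y,\ \text{suffix }v\}$ forces the stated configuration. Under $\nu$, that configuration is independent of the suffix. By (B1) and (B2),
$$\frac1{2qk^{|v|}}\le P(G,\ Y_L=y,\ \text{suffix }v)\le\frac C{k^{|v|}}\,\nu\bigl(\text{configuration}=x(y,v)\bigr).$$
For part 2, condition on the last entry. Then $G$ fails with probability at most $(D+2)\varepsilon=1/16$, and the preceding $t$ controls are uniform. Apply Markov's inequality. ∎

A *chain of length $j$ based at $\omega_0$* consists of worlds $\omega_1,\dots,\omega_j$ and entries $e_1,\dots,e_j$ such that
$$\omega_i(e_i)\ne\omega_0(e_i),\qquad \omega_l(e_i)=\omega_0(e_i)\quad(l>i).$$
An initial segment of a chain is a chain.

**Lemma C.3 (Chains are short).**

1. *Suppose the worlds of a chain in $\mathcal W$, including its base, agree on a set $F$ that contains all their bad entries. Then $j\le D$.*
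2. *Suppose a chain lies in $\mathcal W_0$ and is based at $\omega^*$. Put $B=B(\{\omega_1,\dots,\omega_j\})$. Then $j\le8C$ and $j\le24C^2L\,\mu(B)$. If all bindings agree, then $j\le8CL\,\mu(B)$.*

*Proof.* **Part 1.** By truncation we may assume $j\le D+1$. Use the list $\omega_0,\dots,\omega_j$. Let $\mathcal H$ consist of the $q$ constant vectors and the vectors $x(y,v)$ of good nodes. When $F$ is empty, include only nodes of lengths $\tau$ and $\tau+1$. We claim that
$$\mathcal H\text{ contains at least }jq/2\text{ nonconstant vectors.}\tag{2}$$

Write $e_i=(u,y)$ and $s=\omega_0(e_i)$, and draw $v\in\mathcal U^\tau$ uniformly. Since $e_i\notin F$, Lemma C.2 gives $x(y,vu)\in\mathcal H$ with probability at least $7/8$.

The same holds for $x(s,v)$. While the last control and the state of this node form an entry of $F$, delete that control and replace the state by the entry's common value. This preserves the vector. If the word becomes empty, the vector is constant. Otherwise we stop at an entry outside $F$. The earlier controls are unexamined and hence uniform, so Lemma C.2 applies.

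Thus both vectors lie in $\mathcal H$ for at least $3/4$ of the words $v$. They differ in coordinate $i$, and they agree in coordinate $0$ and in all coordinates after $i$. By mixing, coordinate $0$ takes each value with probability at least $1/(2q)$. At most $q/2$ values can therefore arise only from the exceptional words.

It follows that projecting $\mathcal H$ onto coordinates $\{0,i+1,\dots,j\}$ gives at least $q/2$ fewer vectors than projecting onto $\{0,i,\dots,j\}$. The projection onto coordinate $0$ has $q$ elements. Summing over $i$ proves (2).

By Lemma C.2, each node length contributes at most $2Cq$ vectors. So (2) gives $j\le4C(\tau+1)$, and hence $j\le D$.

**Part 2.** Take $F$ empty. Part 1 shows that no truncation is needed. Let $p$ be the $\nu$-probability that the configuration is ever nonconstant. Each of the two lengths contributes at most $2Cqp$ nonconstant vectors, so (2) gives $j\le8Cp\le8C$.

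Call a world *off* when its state differs from the true one. By injectivity,
$$\text{a step using an entry outside }B\text{ does not change which worlds are off.}\tag{3}$$
Let $\alpha$ be the fraction of initial states at which some listed world starts off. Then $p\le\alpha+L\mu(B)$, and $\alpha=0$ if the bindings agree.

In general, a prompt in $G$ with such an initial state must use an entry of $B$. Since no state is bad, (B3) and (B1) give $\alpha/2\le CL\mu(B)$. Hence $p\le3CL\mu(B)$. ∎

### C.2 The reward stage

**Lemma C.4 (Rewards remove every world outside $\mathcal W_0$).** *With probability at least $1-\delta/3$, every survivor lies in $\mathcal W_0$. The only member of $\mathcal W_0$ with the true mechanism is $\omega^*$.*

*Proof.* Consider the worlds with exactly $b\ge1$ bad entries and states in total. Specify those entries and states, the values of the entries, and the binding at the states. There are at most $(2kq\cdot q)^b$ specifications.

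Fix one. Separate its mechanisms by a decision tree that always reads an entry on which the remaining worlds disagree. Along the path of a world $\omega_0$, choose at each step a remaining world that differs from $\omega_0$ there. These worlds form a chain based at $\omega_0$. By Lemma C.3, the tree has depth at most $D$, so there are at most $q^D$ mechanisms.

The mechanism and specification determine the binding. Indeed, if a state is bad for neither of two worlds, both are correct on some prompt starting there, because $2\varepsilon<1$. If their mechanisms agree, their bindings then agree at that state. This also proves the second assertion.

There are thus at most $(2kq^{D+2})^b$ such worlds. By (B2) and (B3), each has training error at least $\varepsilon b/(2kq)$. It is discarded whenever it errs and the guess is correct. So it survives with probability at most $\exp(-Q\varepsilon b/(2kq\Lambda))$. The union bound is at most $\sum_{b\ge1}(\delta/4)^b\le\delta/3$. ∎

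### C.3 The source stage

For $V\subseteq\mathcal W_0\setminus\{\omega^*\}$, let $V_e$ consist of the members that are correct at entry $e$.

**Lemma C.5 (A potential).** *In each case of Theorem C.1, there is an integer function $0\le h(V)\le16C$, monotone under inclusion, such that:*

1. *$h(V)\le\Gamma\mu(B(V))$.*
2. *$h(V_e)<h(V)$ for at least one fifth of the entries $e\in B(V)$.*

*Proof.* Let $c(V)$ be the length of the longest chain in $V$ based at $\omega^*$. If $e\in B(V)$, a world that is wrong at $e$ can be placed in front of any chain in $V_e$. So $c(V_e)<c(V)$. By Lemma C.3, $h=c$ handles $\Gamma=24C^2L$ and $\Gamma=8CL$.

Now let the true mechanism be uniformizing. For a sequence $\omega_1,\dots,\omega_j$, let $E_i^t$ be the event that at time $t$ the world $\omega_i$ is off and no later world is off. For fixed $t$, these events are disjoint. Call the sequence *heavy* if $\nu(E_i^{L-2})\ge1/(8C)$ for every $i$. Let $g(V)\le8C$ be the length of the longest heavy sequence in $V$.

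Write $B=B(V)$ and $\rho=\mu(B)$, and set
$$h(V)=g(V)+c(V)\,\mathbf 1\{\rho>1/8\}.$$
This function is monotone. If $\rho>1/8$, every $e\in B$ lowers it, and $h\le16C\le\Gamma\rho$. Assume from now on that $\rho\le1/8$. Every list below includes $\omega^*$.

**Property 2.** Call a state $s$ *crowded* if more than half the entries $(v,s)$ lie in $B$. The fraction $d$ of crowded states is at most $2\rho\le1/4$. Call $e\in B$ *useful* if $\omega^*(e)$ is not crowded.

The useful entries have measure at least $\rho-d$. A uniform control has a uniform true predecessor at every state, so they also have measure at least $d(1/2-d)\ge d/4$. Their measure is therefore at least $\rho/5$.

Let $e=(u,y)$ be useful, and put $s=\omega^*(e)$. Place a member of $V$ that is wrong at $e$ in front of a heavy sequence in $V_e$. By Lemma C.2, at least $3/8$ of the controls $v$ have both $(y,vu)$ good and $(v,s)\notin B$.

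For these controls, the new world is off in $x(y,vu)$ and the others are not. The true coordinates of these vectors take at least $3q/8$ values. Each vector has probability at least $1/(2Cq)$ at time $L-2$. So the extended sequence is heavy, and $g(V_e)<g(V)$.

**Property 1.** Take a heavy sequence in $V$, and divide its indices into three classes.

*First class:* $\nu(E_i^0)<1/(16C)$. By (3), with probability at least $1/(16C)$ the event $E_i^{L-2}$ occurs and the prompt uses $B$. There are at most $16CL\rho$ such indices.

*Second class:* $\nu(E_i^0)\ge1/(16C)$, and given $E_i^0$ the first entry lies in $B$ with probability above $1/(4C)$. There are at most $64C^2\rho$ such indices.

*Third class:* all other indices. The event $E_i^0$ depends only on $S_0$. Since no state is bad, (B1) and (B3) give $\nu(G\mid E_i^0)\ge1/(2C)$. So from some initial state in $E_i^0$, with probability at least $1/(4C)$, the first entry avoids $B$ and $G$ occurs.

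Let $\beta(x)$ be the probability that $L-1$ uniform controls take configuration $x$ to a constant vector. From a fixed initial state, each configuration at time one has probability at most $1/q$. By (3), the configurations whose last off world is $\omega_i$ therefore have total $\beta$ at least $q/(4C)$. Reading words backward gives
$$\sum_{x\text{ nonconstant}}\beta(x)=\sum_y\Pr_{v\in\mathcal U^{L-1}}\bigl[x(y,v)\text{ is nonconstant}\bigr]\le qL\rho.$$
So the third class has at most $4CL\rho$ indices.

Altogether, $g(V)\le(20CL+64C^2)\rho\le\Gamma\rho$. ∎

**Lemma C.6 (Noisy source selects the truth).** *With probability at least $1-\delta/3$, the true world fits strictly more source transitions than every other member of $\mathcal W_0$.*

*Proof.* Attach to each sample the uniform entry $(U,\phi_U(S))$. For the analysis, mark each clean sample independently with probability $1/2$.

Let $V_t$ consist of the members of $\mathcal W_0\setminus\{\omega^*\}$ that are correct on all marked entries among the first $t$ samples. Write $h_t=h(V_t)$ and $\rho_t=\mu(B(V_t))$. If $V_t$ is nonempty, Lemmas C.4 and C.5 give $h_t\ge1$ and hence $\rho_t\ge1/\Gamma$.

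Fix an integer $j\ge1$, and put
$$M_t=\binom{h_t+j}{j}\mathbf 1\{\rho_t\ge j/\Gamma\}.$$
This quantity never increases. When $M_t>0$, the next sample lowers $h_t$ with probability at least
$$\frac{a\rho_t}{10}\ge\frac{a(h_t+j)}{20\Gamma}.$$
A decrease multiplies the binomial coefficient by at most $1-j/(h_t+j)$. Hence $\mathbb EM_{t+1}\le e^{-aj/(20\Gamma)}\,\mathbb EM_t$. Since $M_0\le(17C)^j$,
$$\Pr[\rho_n\ge j/\Gamma]\le\bigl(17Ce^{-an/(20\Gamma)}\bigr)^j.\tag{4}$$

Suppose some $\omega$ ties or beats the truth. Among the samples in $B(\{\omega\})$, the number $c$ of clean ones is then at most the number of resets. With probability $2^{-c}$ none of them is marked. In that case $\omega\in V_n$, and the number $R$ of resets in $B(V_n)$ is at least $c$. The failure probability is therefore at most $\mathbb E[2^R\mathbf 1\{V_n\ne\emptyset\}]$.

Condition on the positions and entries of the marked samples. Each remaining sample is independently a reset in $B(V_n)$ with probability at most $2(1-a)\rho_n$. The conditional mean of $2^R$ is thus at most $e^{2(1-a)n\rho_n}$.

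Now sum over $j=\lfloor\Gamma\rho_n\rfloor\ge1$, using $\rho_n\le2j/\Gamma$ and (4). Since $a/20-4(1-a)>1/30$, the failure probability is at most
$$\sum_{j\ge1}\bigl(17Ce^{-n/(30\Gamma)}\bigr)^j\le\sum_{j\ge1}(\delta/4)^j\le\delta/3.\qquad∎$$

*Proof of Theorem C.1.* The true world always survives the rewards. On the events of Lemmas C.4 and C.6, it is the unique best-fitting survivor. ∎

**Corollary C.7 (The private-bit task).** *For the split, verifier and source of Yang and Li, with $H\ge5$ and $a\ge1-1/(64H)$, a polynomial-time learner recovers the world with probability $1-\delta$ from $O(m^2\log(m/\delta))$ queries and $O(\log(2/\delta))$ records.*

*Proof.* We use three facts from their paper.

- The public coordinate of the binding is found with $m\lceil\log_2(3/\delta)\rceil$ queries, except with probability $\delta/3$.
- Each later reply gives the endpoint bit, which is a linear equation in the table and the binding bit.
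- Each source record contains $\lfloor H/2\rfloor$ independent source transitions.

Apply Theorem C.1 with $C=\Lambda=2$ and $\tau=1$. Gaussian elimination gives the affine space of survivors. When this space lies in $\mathcal W_0$, distinct survivors have distinct tables, and an echelon basis of the table differences gives a chain. By Lemma C.3 the dimension is at most $16$, so the survivors can be enumerated. If the dimension is larger, stop and report failure. ∎

### C.4 Matching source lower bounds

**Theorem C.8 (Source lower bounds).** *Let $C\ge700$, $L\ge12$ and $\delta\le1/8$. Let $J$ be the largest power of two with $700J\le C$, and let $m\ge4\max\{L,J\}$. There is a $C$-balanced law and a class of reward-equivalent worlds with private-bit mechanisms for which recovery with probability $1-\delta$ needs more than*
$$4JM\ln\frac J{4\delta}$$
*source transitions, even when all are clean. Here $M=L$ if the binding is the identity, and $M=\max\{L,J\}$ if it is an unknown permutation.*

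*Proof.* Split half of $Z$ into equal sets $Z_1,\dots,Z_J$. In the other half, choose $A$ of density $\alpha\in[1/(8M),1/(4M)]$, and let $N$ be the remainder. The density of $N$ is at least $1/4$.

A public edge has *type $i$* if it lies in $Z_i\times A$. Two consecutive edges cannot both have types. For $\xi\in\mathbb F_2^J$, let $\theta$ equal $\xi_i$ on edges of type $i$ and zero elsewhere.

A uniform prompt has independent uniform public states $z_0,\dots,z_L$. We keep the private input bits and $(z_{L-2},z_{L-1},z_L)$ uniform, which gives (B2). It remains to specify the conditional law of the other public states.

**Identity binding, $M=L$.** Condition on $z_1,z_{L-3}\in N$ and on every type occurring an even number of times. Then $z_0$ stays uniform, and $\xi$ cancels from every target.

If the last two edges have no type, it suffices that $z_2,\dots,z_{L-4}$ avoid $A$. This has probability at least $3/4$. If one has type $i$, it suffices that one of the $L-6$ middle edges has type $i$ and the other middle states avoid $A$. This has probability at least
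$$(L-6)\cdot\frac\alpha{2J}\cdot\frac34\ge\frac3{128J}.$$
The two states in $N$ cost a further factor of at most $16$. So the density is at most $700J$.

**Unknown binding, $M=J>L$.** Let the binding add $\xi_i$ to the private bit on $Z_i$, and fix all other states. Draw $z_2,\dots,z_{L-4}$ uniformly outside $A$, and $z_{L-3}$ uniformly in $N$.

The last two edges contain type $i$ with probability $\alpha/J\le1/(2J)$. In that case, draw $z_0$ uniformly in $Z_i$ and $z_1$ uniformly in $N$. If they contain no type, draw $z_1$ uniformly in $A$, and draw $z_0$ from the law that makes its overall marginal uniform. That law has density at most $1/(1-\alpha)\le2$.

In the first case, the binding cancels a late edge. In the second, it cancels the first edge. The density is at most $16J\cdot\frac43\cdot4\le700J$.

**The source bound.** A source transition has type $i$ with probability $p\le1/(8JM)$. Suppose $n$ is at most the stated bound. The number of unseen types then has mean
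$$\lambda=J(1-p)^n\ge Je^{-2pn}\ge4\delta.$$
Its second moment is at most $\lambda+\lambda^2$, since $1-2p\le(1-p)^2$. So some type is unseen with probability at least $\lambda/(1+\lambda)$.

For uniform $\xi$, the bit of an unseen type remains fair given all observations. Every learner therefore fails with average probability at least $2\delta/(1+4\delta)>\delta$. ∎

## D Irreversible mechanisms

Throughout this appendix, $k=q$, the mechanism is uniformizing, and the binding is the identity. Each ordered pair of states is then joined by exactly one control. A uniform prompt is therefore a path $(x_0,\dots,x_L)$ of independent uniform states.

**Theorem D.1 (Trajectories suffice).** *Assume (B1) and (B2). Put $M=\lceil C\ln(8C^2L/\delta)\rceil$, and observe the complete executions of $\lceil8CLM\rceil$ independent uniform prompts. With probability at least $1-\delta$, no other transition table fits both these executions and all training targets.*

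*Proof.* Call an edge *known* if all tables that fit the data agree with the true table on its transition. Observed edges are known. If the first $L-1$ edges of a training prompt are known, so is its last edge. By (B1) and (B2),
$$\text{for every }(z,z'),\text{ at least }1/C\text{ of the paths }(x_0,\dots,x_{L-2},z,z')\text{ lie in }T.\tag{5}$$

**Most edges become known.** Fix $(z,z')$. We grow a path of known edges backward from $z$, processing one execution at a time. Let $x$ be the current first vertex of the path.

For the next execution, given $x_{L-1}$, the path $(x_0,\dots,x_{L-1},x)$ lies in $T$ with some probability $p\ge1/C$. When it does, accept with probability $1/(Cp)$ and prepend $x_{L-1}$. The new edge is known. Acceptance has probability exactly $1/C$ whatever $x_{L-1}$ is, so the accepted vertices are independent and uniform.

After $L-1$ acceptances we have a uniform known prefix ending at $z$. By (5), it makes $(z,z')$ known with probability at least $1/C$. We then start a new trial.

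Put $\epsilon=\delta/(4C^2L)$. The first $M$ trials all fail with probability at most $\epsilon/2$. By a Chernoff bound, there are too few acceptances to complete them with probability at most $e^{-LM}\le\epsilon/2$. So each edge is unknown with probability at most $\epsilon$. By Markov's inequality, with probability at least $1-\delta$ the fraction $\rho$ of unknown edges is at most $1/(4C^2L)$.

**All edges become known.** Call a vertex *weak* if at least a $1/(2C)$ fraction of its incoming edges are unknown. Weak vertices have density at most $2C\rho<1/(2C)$.

If $z$ is not weak, the fraction of prefixes ending at $z$ that contain an unknown edge is below $1/(2C)+L\rho<1/C$. By (5), every edge leaving $z$ is known. Thus unknown edges leave only weak vertices. Every vertex then has an unknown incoming fraction below $1/(2C)$. So no vertex is weak, and every edge is known. ∎

**Theorem D.2 (Isolated transitions do not suffice).** *For every $d\ge1$, there is a class of reward-equivalent uniformizing mechanisms with $q=2^{3d+1}$ and $L=9$, each satisfying (B1) and (B2) with $C=128$, on which every learner with at most $\log_2d$ clean source transitions has worst-case failure probability above $0.3$.*

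*Proof.* A state is $(t,h,e,e')$, with a type $t\in\{0,1\}$, a mask $h\in\mathbb F_2^d$ and registers $e,e'\in\mathbb F_2^d$. The unknown parameter is $c\in\mathbb F_2^d$. Products are coordinatewise, and $\bar h$ is the complement of $h$.

A control $(t',h',b,b')$ sets the new type and mask to $t'$ and $h'$. It applies the following map to the registers, and then adds $(b,b')$.

| Types $t\to t'$ | Image of $(e,e')$ |
|---|---|
| $0\to1$ | $(h'(e+c),\ e')$ |
| $1\to0$ | $(e+\bar h(e'+c),\ 0)$ |
| $0\to0$ or $1\to1$ | $(e',\ e+e')$ |

The mechanism is uniformizing. The maps are jointly linear in $(e,e',c)$. Hence the difference between the registers under parameter $c$ and under parameter $0$ starts at $(0,0)$ and follows the same maps. For all masks:

- The types $010$ take $(0,0)$ to $(c,0)$.
- A repeated type fixes $(0,0)$ and cycles $(c,0)\to(0,c)\to(c,c)\to(c,0)$.
- The step $0\to1$ takes $(c,0)$ to $(0,0)$, and $(c,c)$ to $(0,c)$.
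- The step $1\to0$ takes $(0,c)$ to $(0,0)$.

So the final difference vanishes on each of the following type strings, padded on the left with zeros to length ten:
$$000,\quad 1111111111,\quad 0101,\quad 01011,\quad 0100001,\quad 0100010,\quad 01000100,\quad 0100011110.$$
Let $P$ be uniform on the prompts with these type strings. All parameters $c$ are then reward-equivalent, and the density is $2^{10}/8=128$. The strings have eight different three-symbol endings, and the masks and registers are uniform. Thus (B2) holds for every $c$.

A source transition depends on $c$ only through the coordinates selected by one uniform mask, if it depends on $c$ at all. Given the types, each coordinate is missed by all $n\le\log_2d$ transitions independently, with probability at least $2^{-n}\ge1/d$. So some coordinate is missed with probability at least $1-(1-1/d)^d>0.6$. For uniform $c$, that coordinate remains fair, and the learner fails with probability above $0.3$. ∎
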